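# Federated Offline Policy Learning with Fixed Clients: When the Number of Clients Can Replace Class Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the global regret bound of Carranza and Athey can be improved when the client distributions stay fixed as the samples grow. For a policy class of VC dimension $D$, their bound is of order $\sqrt D$ times a skewness-adjusted root-$n$ rate. Minimax lower bounds do not show that this is tight, and with one client the factor $\sqrt D$ is known to be replaceable by zero. We prove that two clients make it necessary for linear policies and for trees on a real covariate. Every learner that stays in the class has regret of order $\sqrt{D/n}$ infinitely often on some fixed pair of almost identical clients. In contrast, if the learner may leave the class, the optimal factor with $k$ clients is of order $\sqrt{\min\{k-1,D\}}$ for every class. For finite classes this smaller factor is attainable inside the class, although empirical value maximization does not attain it.

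## 1 Introduction

In federated offline policy learning, a server uses the logged decisions of several clients to choose one policy for a mixture $\lambda$ of their populations. Carranza and Athey (2023) analyze the policy that maximizes a weighted doubly robust value estimate. With two actions, bounded scores and a fixed confidence level, their global regret bound reads

$$R_\lambda(\hat\pi_\lambda)\le C\sqrt D\,\sigma+o_p(\sigma),\qquad \sigma=\sqrt{\mathfrak s(\lambda\|\bar n)/n}.\tag{1}$$

Here $\mathfrak s$ is the skewness of $\lambda$ relative to the sample proportions $\bar n$. The weights may change with the sample sizes, as they do under the basic choice $\lambda=\bar n$. The authors leave the optimality of (1) open.

However, the usual lower bounds choose new distributions for each sample size, whereas a given group of hospitals keeps sampling from the same populations. The distinction matters. For one fixed population the regret is $o_p(n^{-1/2})$ (Luedtke and Chambaz, 2020), so the leading term of (1) can be deleted.

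In this work, we determine what can be done with that term for $k\ge2$ fixed clients. The table gives the smallest valid coefficient of $\sigma$, up to universal factors.

| Learner | Policy class | $k=1$ (known) | $k\ge2$ |
|---|---|---|---|
| Empirical maximizer | any | $0$ | $\sqrt D$ |
| Best that stays in the class | linear; trees on a real covariate | $0$ | $\sqrt D$ |
| Best that stays in the class | finite | $0$ | $\sqrt{\min\{k,D\}}$ |
| Best overall | any | $0$ | $\sqrt{\min\{k,D\}}$ |

The second row is our main lower bound. Two clients have only a one-parameter family of mixtures, yet that family contains hard problems of dimension proportional to $D$ at infinitely many scales.

## 2 Related Work

**Offline Policy Learning.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) prove lower bounds of order $\sqrt{D/n}$ using treatment effects that shrink with $n$. Luedtke and Chambaz (2020) show that empirical maximization over a Donsker class is faster than root-$n$ at a fixed distribution. Proposition 5.1(a) is a direct extension of their result.

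**Fixed-Distribution Rates.** Antos and Lugosi (1998) prove fixed-distribution lower bounds for realizable learning. We borrow their device of drawing an infinite parameter at random and applying Fatou's lemma. The closest recent work is Hanneke and Moran (2026), who classify the optimal fixed-distribution rates of agnostic classification. In their single-source theory every VC class has rate $o(n^{-1/2})$ or better. We show that an exact root-$n$ rate appears once there are two sources, and we identify its coefficient.

**Federated Learning.** Skewness was introduced by Mohri et al. (2019). Carranza and Athey (2024) extend (1) to sets of mixtures and retain the class complexity in the leading term. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove worst-case lower bounds for adapting to unknown relations among sources. We know of no earlier root-$n$ lower bound for mixtures of fixed sources.

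## 3 Preliminaries

### 3.1 Setting

There are $k$ clients, a context space $\mathcal X$, and actions $\{0,1\}$. We identify a policy with the set of contexts that it treats. The class $\Pi$ has VC dimension $1\le D<\infty$, so the entropy integral used by Carranza and Athey is of order $\sqrt D$. A *federation* is a $k$-tuple of distributions of a context, a logged action and potential outcomes, $(X,A,Y(0),Y(1))$.

For measurability in the upper bounds, we assume that $\Pi$ has a countable subclass whose pointwise limits exhaust it, and we work with that subclass. Throughout, $C$ and $\asymp$ refer to universal constants.

### 3.2 Objective

The global value and global regret are

$$Q_\lambda(\pi)=\sum_c\lambda_c\,\mathbb E_c[Y(\pi(X))],\qquad R_\lambda(\pi)=\sup_{\pi'\in\Pi}Q_\lambda(\pi')-Q_\lambda(\pi).$$

A *learner* maps $\lambda$ and the data to a policy, possibly at random. It is *proper* if its output always lies in $\Pi$.

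### 3.3 Data-Generating Processes

Client $c$ holds $n_c$ independent records $(X,A,Y(A))$, and clients are independent. Write $n=\sum_cn_c$ and $\bar n=(n_c/n)_c$. A *design* consists of $\lambda$ and the sample sizes. Its rate is

$$\sigma=\Big(\sum_c\lambda_c^2/n_c\Big)^{1/2}=\sqrt{\mathfrak s(\lambda\|\bar n)/n},$$

which equals $n^{-1/2}$ when $\lambda=\bar n$.

Our lower bounds use only the following randomized experiments. In a *sign trial* with effect $f:\mathcal X\to[-\frac12,\frac12]$, a sign $\Gamma\in\{\pm1\}$ has conditional mean $f(X)$. The outcomes are $Y(1)=-Y(0)=\Gamma/2$, and $A$ is an independent fair coin. The inverse propensity score and the oracle doubly robust score for the treatment effect both equal $\Gamma$. A record is equivalent to $(X,\Gamma)$ and the coin.

### 3.4 Data Assumptions

**Assumption 3.1 (Bounded Scores).** Each record yields a known score $\Gamma\in[-1,1]$ with $\mathbb E_c[\Gamma\mid X]=\mathbb E_c[Y(1)-Y(0)\mid X]$.

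After rescaling, this follows from bounded outcomes, unconfoundedness and overlap when the propensities are known.

**Assumption 3.2 (Growing Samples).** Limits are taken along a *schedule*, meaning a sequence of designs with $n_{\min}=\min_cn_c\to\infty$. The federation does not change along the schedule.

## 4 Approach

### 4.1 Policy Value Estimator

Let $P$ be the sum of the $k$ context distributions. For a set $S$ and $w\in\mathbb R^k$, define

$$\mu_c(S)=\mathbb E_c[\Gamma\,\mathbf 1\{X\in S\}],\qquad \mu_w=\sum_cw_c\mu_c,\qquad \nu=\mu_\lambda/\sigma.$$

Then $|\mu_w(S)|\le\|w\|_\infty P(S)$ and $R_\lambda(\pi)/\sigma=\sup_\Pi\nu-\nu(\pi)$. Replacing each client's expectation by its sample average gives $\hat P$, $\hat\mu_c$ and $\hat\nu$. The *empirical maximizer* $\hat\pi_\lambda$ maximizes $\hat\nu$ over $\Pi$.

### 4.2 Leading Constant

**Definition 4.1.** The *leading constant* of a learner $\hat\pi$ is

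$$\mathsf K(\hat\pi)=\sup_{\text{federations}}\ \sup_{\text{schedules}}\ \limsup\ \frac{\mathbb E[R_\lambda(\hat\pi)_+]}{\sigma}.$$

Let $\mathsf K_{\rm prop}(\Pi,k)$ be its infimum over proper learners, and $\mathsf K_{\rm all}(\Pi,k)$ its infimum over all learners.

The supremum over federations lies outside the limit. This is the difference from minimax regret.

## 5 Regret Bounds

The proofs are in Appendices B, C and D.

### 5.1 The Empirical Maximizer

**Proposition 5.1.** *For every class $\Pi$:*

*(a) If $\mu_\lambda$ is constant along the schedule, then $\mathbb ER_\lambda(\hat\pi_\lambda)=o(\sigma)$.*

*(b) If $k\ge2$, then $\mathsf K(\hat\pi_\lambda)\asymp\sqrt D$.*

Part (a) covers a single client, identical clients and constant weights. A positive leading constant therefore requires both heterogeneity and moving weights.

### 5.2 Two-Client Lower Bound

We consider two standard classes, each with an integer $d\ge D/4$.

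- *Linear policies* $\{x\in\mathbb R^p:a^\top x+a_0>0\}$ with $p\ge2$. Here $D=p+1$ and $d=\lfloor p/2\rfloor$.
- *Trees* with at most $J\ge2$ leaves on a real covariate. Here $D=J$ and $d=J-1$.

**Theorem 5.2 (Two Fixed Clients).** *Let $\Pi$ be either class, and let $0<\beta\le1/100$. For every proper learner there are two sign trials, with the same context distribution and total variation distance at most $\beta$, and a schedule with $\lambda=\bar n$ and $\lambda_1\in[\frac12,\frac34]$, such that*

$$\mathbb P\Big(R_\lambda(\hat\pi)\ge\tfrac1{640}\sqrt{d/n}\Big)\ge\tfrac18$$

*at every design of the schedule. Consequently, $\mathsf K_{\rm prop}(\Pi,k)\asymp\sqrt D$ for all $k\ge2$.*

No $o_p(\sigma)$ remainder can absorb this regret, even one that depends arbitrarily on the federation. Thus (1) is optimal among proper learners for these classes, including learners that see all raw data. The constant $1/640$ does not depend on $\beta$, so allowing any positive amount of heterogeneity raises the coefficient from zero to order $\sqrt D$.

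### 5.3 Bound in Terms of the Number of Clients

**Theorem 5.3 (Optimal Leading Constant).** *For every class $\Pi$ and every $k\ge1$,*

$$\mathsf K_{\rm all}(\Pi,k)\asymp\sqrt{\min\{k-1,D\}}.$$

*If $\Pi$ is finite, then $\mathsf K_{\rm prop}(\Pi,k)$ has the same order.*

For $2\le k\le D$, this improves the leading term of (1) by a factor of order $\sqrt{D/k}$ and rules out any larger improvement. By Proposition 5.1(b), the gain requires a different algorithm. For linear policies with two clients, the two theorems separate proper from unrestricted learning by a factor of order $\sqrt D$. The classical minimax rate $\sqrt{D/n}$ is the same for both.

## 6 Algorithm

The global value of a policy is a linear function of its $k$ local values. Among nearly optimal policies, we estimate the $k$ coefficients of this function instead of estimating every value separately. The subroutine is a minimum-distance fit in the style of Yatracos (1985).

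**Fit.** The input is an index set $I$, a map $q:I\to\mathbb R^k$ with finite range, and estimates $\hat y:I\to\mathbb R$.

1. Using only $q$, choose $T\subset I$ with $|T|\le5^k$ such that $\max_I|w\cdot q|\le2\max_T|w\cdot q|$ for all $w$.
2. Let $\hat w$ minimize $\max_T|\hat y-w\cdot q|$.
3. Return an index that maximizes $\hat w\cdot q$.

Each client splits its data into three folds of size $\lfloor n_c/3\rfloor$, giving independent estimates $\hat\nu_1,\hat\nu_2,\hat\nu_3$. In both algorithms, $\hat P$ and $\hat\mu_c$ use the first fold. Let $\mathcal B_j$ denote the Boolean combinations of at most $j$ members of $\Pi$. The constants $H,\delta,M,L_1,L_2$ depend only on $(D,k)$ and are set in Appendix D.1.

Let $\pi^0$ maximize $\hat\nu_1$ over $\Pi$, and put

$$\hat\Pi=\{\pi\in\Pi:\hat\nu_1(\pi)\ge\hat\nu_1(\pi^0)-3H\}.$$

**Algorithm 1 (finite classes; proper).**

1. Obtain $\tilde\pi$ from Fit on $I=\hat\Pi$, with $q(\pi)=(\hat\mu_c(\pi)-\hat\mu_c(\pi^0))_c$ and $\hat y(\pi)=\hat\nu_2(\pi)-\hat\nu_2(\pi^0)$.
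2. Return the better of $\tilde\pi$ and $\pi^0$ according to $\hat\nu_3$.

**Algorithm 2 (all classes).**

1. Call $Z\in\mathcal B_M$ *feasible* if $\hat P((\pi\triangle\pi')\setminus Z)\le\delta$ for all $\pi,\pi'\in\hat\Pi$. Its *roughness* is the least integer $\ell\ge0$ such that
$$|\hat\nu_1(S\cap Z)|\le2+\ell\,\hat P(S\cap Z)\quad\text{for all }S\in\mathcal B_{L_1}.$$
Choose a feasible $\hat Z$ of least roughness. (The set $\mathcal X$ is always feasible.)
2. Obtain $\pi^{\rm in}$ from Fit on $I=\Pi$, with $q(\pi)=(\hat\mu_c(\pi\cap\hat Z))_c$ and $\hat y(\pi)=\hat\nu_2(\pi\cap\hat Z)$.
3. Let $\pi^{\rm out}$ maximize $\hat\nu_2(\pi\setminus\hat Z)$ over $\hat\Pi$. Put $\tilde\pi=(\pi^{\rm in}\cap\hat Z)\cup(\pi^{\rm out}\setminus\hat Z)$.
4. Let $\pi^+$ maximize $\hat\nu_1$ over $\mathcal B_{L_2}$. Return the best of $\tilde\pi,\pi^0,\pi^+$ according to $\hat\nu_3$.

## 7 Conclusion

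We determined the leading term of global regret for fixed clients. Class complexity is unavoidable for proper learning of linear policies and of trees on a real covariate, already with two clients. For finite classes or unrestricted outputs, the optimal coefficient is of order $\sqrt{\min\{k-1,D\}}$. Appendix E discusses limitations.

## References

- Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning* 30.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.
- Carranza, A. G. and Athey, S. (2023). Federated offline policy learning. arXiv:2305.12407.
- Carranza, A. G. and Athey, S. (2024). Robust offline policy learning with observational data from multiple sources. arXiv:2410.08537.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.
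- Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics* 50.
- Hanneke, S. and Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.
- Hanneke, S. and Xu, M. (2026). When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.
- Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. *Annales de l'IHP, Probabilités et Statistiques* 56.
- Mohri, M., Sivek, G. and Suresh, A. T. (2019). Agnostic federated learning. *ICML*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
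- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

## Appendix A. Auxiliary Results

Write $G=\hat\nu-\nu$ and $G_j=\hat\nu_j-\nu$. Distances and convergence of sets refer to $P(S\triangle S')$. Each $\mathcal B_j$ has VC dimension bounded in terms of $j$ and $D$.

**Lemma A.1 (Standard Bounds).** *Let $\mathcal F$ be a countable class of VC dimension at most $v$, where $v\ge1$. Let $0<\epsilon\le1$ and $n_{\min}\ge8$. The following hold, and they also hold with $G_j$ in place of $G$.*

*(a) Every subfamily of $\mathcal F$ contains an $\epsilon$-net of itself of size at most $(Ck/\epsilon)^{Cv}$. Hence every sequence in $\mathcal F$ has a subsequence converging to a measurable set.*

*(b) $\mathbb E\sup_{\mathcal F}G^2\le Cv$. Over any $m$ fixed sets, $\mathbb E\max|G|\le C\sqrt{\log 2m}$. Moreover, $\hat P\to P$ and $\hat\mu_c\to\mu_c$ uniformly on $\mathcal F$, in probability.*

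*(c) If $P(S)\le\epsilon$ for all $S\in\mathcal F$, then*

$$\mathbb E\sup_{\mathcal F}|G|\le C\sqrt{kv\epsilon\log(e/\epsilon)}+Cv\log(e/\epsilon)\sqrt{k/n_{\min}}.$$

Part (a) follows from the packing bound of Haussler (1995). Part (b) follows from symmetrization, Hoeffding's inequality and Dudley's bound (van der Vaart and Wellner, 1996, Part 2), because the squared weights of the records in $G$ sum to at most $4$. Part (c) is Corollary 5.1 of Chernozhukov et al. (2014), applied to each client and summed with weights totalling at most $2\sqrt k$.

**Lemma A.2.** *The set $T$ in Fit exists. Suppose that $y:I\to\mathbb R$ satisfies $\sup_I|y-w\cdot q|\le\eta$ for some $w$, and that $\max_T|\hat y-y|\le\zeta$. Then the returned index has $y$-value at least $\sup_Iy-10\eta-8\zeta$.*

*Proof.* Consider the seminorm $\|w\|_q=\max_I|w\cdot q|$. Modulo its kernel, its unit sphere has a $\frac12$-net of size at most $5^k$. For each net point, put into $T$ an index attaining its norm. Every unit vector then has $\max_T|w\cdot q|\ge\frac12$, as required.

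The choice of $\hat w$ gives $\max_T|(\hat w-w)\cdot q|\le2(\eta+\zeta)$. Hence $\|\hat w-w\|_q\le4(\eta+\zeta)$, and $\sup_I|\hat w\cdot q-y|\le5\eta+4\zeta$. Maximizing $\hat w\cdot q$ loses at most twice this amount. ∎

## Appendix B. Proof of Proposition 5.1

We have $R_\lambda(\hat\pi_\lambda)/\sigma\le2\sup_\Pi|G|$, whose second moment is at most $CD$. This proves the upper bound in (b).

For (a), the closure of $\Pi$ is compact, and $\mu_\lambda$ is a fixed continuous function on it. Fix $\epsilon\in(0,\frac12)$. The regret tends to zero in probability, so with probability tending to one, $\hat\pi_\lambda$ is within $\epsilon$ of a maximizer in the closure. Approximating that maximizer by members of $\Pi$ and using empirical optimality gives

$$R_\lambda(\hat\pi_\lambda)/\sigma\le2\sup\{|G(S)|:S\in\mathcal B_2,\ P(S)\le2\epsilon\}.$$

The complementary event contributes $o(1)$ to the expectation, by the second moment bound. Apply Lemma A.1(c) and let $\epsilon\to0$.

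For the lower bound in (b), let the context be uniform on $D$ shattered points. Take two sign trials with constant effects $\frac12$ and $-\frac12$. Use $\lambda=\bar n$ with $n_1-n_2\sim2\sqrt{Dn}$, so that the mixture effect is $(1+o(1))\sqrt{D/n}$.

The sum of the scores at each point has mean $(1+o(1))\sqrt{n/D}$ and variance at least $3n/(4D)$. By the central limit theorem, it is negative with limiting probability at least $\Phi(-2/\sqrt3)>0.1$. Such points are left untreated, so $\mathsf K(\hat\pi_\lambda)\ge0.1\sqrt D$. For $k>2$, add clients of weight zero. ∎

## Appendix C. Bounding Global Regret from Below

### C.1 Proof Sketch

For a sequence $\xi=(\xi_1,\xi_2,\dots)$ in $\{\pm1\}^d$ and a small $\rho>0$, put

$$\theta=\sum_{j\ge1}\rho^j\xi_j,\qquad \theta^m=\sum_{j<m}\rho^j\xi_j,\qquad \Delta^m=\theta-\theta^m.$$

The fixed clients depend on $\theta$. At stage $m$, the mixture weights cancel $\theta^m$. The learner must then guess $\xi_m$ from a sample too small to reveal it.

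With $d+1$ clients the cancellation is linear. With two clients, we store $\xi_1,\dots,\xi_{m-1}$ in the digits of $\lambda_1$. Maximization over the policy class converts those digits into the required offset.

### C.2 Fixing the Distributions

**Lemma C.1.** *Let $1/\rho$ be a positive multiple of $4$. Suppose that each $\xi$ defines a federation of sign trials with a common context law that does not depend on $\xi$. Suppose that the contexts form $d$ blocks of probability $1/d$, and that:*

*(i) On block $i$, each client's effect depends on $\xi$ only through $\theta_i$ and is $1$-Lipschitz in $\theta_i$.*

*(ii) For each $m$ there is a design with $\lambda=\bar n$ and $n=d\rho^{-2m}/16$, determined by $\xi_1,\dots,\xi_{m-1}$, at which every permitted output satisfies*

$$R_\lambda(\pi)\ge\frac1{10d}\sum_{i=1}^d|\Delta^m_i|\,\mathbf 1\{b_i(\pi)\ne\operatorname{sign}\Delta_i^m\},\tag{2}$$

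*where the maps $b_i$ into $\{\pm1\}$ do not depend on $\xi$.*

*Then for every learner with permitted outputs there is a $\xi$ such that $\mathbb P(R_\lambda\ge\sqrt{d/n}/640)\ge1/8$ for infinitely many $m$.*

*Proof.* Draw all signs independently and uniformly. We have $\operatorname{sign}\Delta_i^m=\xi_{m,i}$ and $|\Delta_i^m|\ge\rho^m/2$. Let $U_m$ be the fraction of indices with $b_i(\hat\pi)\ne\xi_{m,i}$ at stage $m$. By (2),

$$R_\lambda\ge\rho^mU_m/20=U_m\sqrt{d/n}/80.$$

We apply Assouad's argument. Flipping $\xi_{m,i}$ leaves the stage-$m$ design unchanged. It changes the effects by at most $2\rho^m$, and only on block $i$. Two signs with means $f,f'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(f-f')^2$. The divergence between the two data laws is therefore at most

$$\frac nd\cdot\frac{16}3\rho^{2m}=\frac13.$$

By Pinsker's inequality their total variation distance is below $\frac12$, so $\mathbb EU_m\ge\frac14$. Since $U_m\le1$, it follows that $\mathbb P(U_m\ge\frac18)\ge\frac17$. The reverse Fatou lemma gives

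$$\mathbb E_\xi\limsup_m\mathbb P\big(U_m\ge\tfrac18\mid\xi\big)\ge\tfrac17,$$

and some $\xi$ attains at least this value. ∎

### C.3 Encoding Offsets in One Weight

**Lemma C.2.** *Let $N=2^{d+3}$ and $\rho=N^{-a}$, where the integer $a\ge3$ is sufficiently large in terms of $\beta$. There is a $C^2$ curve $\phi:[0,1]\to\mathbb R^d$ with $\phi(0)=\phi(1)=0$ and $|\phi_i|,|\phi_i'|,|\phi_i''|\le\beta$ that has the following property. For each word $\omega=(\xi_1,\dots,\xi_m)$ with $m\ge0$, some multiple $\tau_\omega\in[\frac12,\frac34]$ of $N^{-m-1}$ satisfies*

$$\phi(\tau_\omega)=\sum_{j\le m}\rho^j\xi_j,\qquad\phi'(\tau_\omega)=0.$$

*Proof.* Number the sign vectors by $l(\cdot)\in\{1,\dots,2^d\}$, and set

$$\tau_\omega=\tfrac12+\sum_{j\le m}l(\xi_j)N^{-j},\qquad r_m=N^{-m}/2.$$

Assign to $\omega$ the open interval with center $\tau_\omega$ and radius $r_m$. The intervals of its one-letter extensions are disjoint and lie in $(\tau_\omega,\tau_\omega+r_m/2)$.

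Fix a smooth $\psi$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define

$$\phi(u)=\sum_{m\ge1}\ \sum_{\omega=(\xi_1,\dots,\xi_m)}\rho^m\xi_m\,\psi\Big(\frac{u-\tau_\omega}{r_m}\Big).$$

The intervals at level $m$ are disjoint. That level and its first two derivatives are therefore bounded coordinatewise by $C(\rho N^2)^m$, and these bounds sum to at most $\beta$ for large $a$.

At $\tau_\omega$, the bumps of the nonempty prefixes of $\omega$ equal one, and all other bumps vanish. Every bump has derivative zero there. ∎

### C.4 Proof of Theorem 5.2

Take $\rho$ and $\phi$ from Lemma C.2, with $2\rho\le\beta$ so that $|\theta_i|\le\beta$.

**Constructing the clients.** A context consists of a uniform block $i\in\{1,\dots,d\}$ and an independent uniform position $z\in[0,5]$. For $\tau\in[0,1]$, define $F_{i,\tau}(0)=F_{i,\tau}(5)=0$ and, for $u\in[0,1]$,

$$
\begin{aligned}
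F_{i,\tau}(1+u)&=\tfrac14+\beta(\tau u-u^2/2),\\
F_{i,\tau}(3+u)&=\tfrac14+\beta(\tau u-u^2/2)+\theta_i-\phi_i(u).
\end{aligned}
$$

Interpolate linearly on $[0,1]$, $[2,3]$ and $[4,5]$. Then $F_{i,\tau}\ge0$. Its derivative is bounded in absolute value by $\frac12$ on $[0,5]$ and by $2\beta$ on $[1,4]$.

Client 1 has effect $F'_{i,1}(z)$, and client 2 has effect $F'_{i,0}(z)$. These effects differ by at most $\beta$, which gives the total variation bound. They also satisfy condition (i) of Lemma C.1. Since $F_{i,\tau}$ is affine in $\tau$, the mixture with $\lambda_1=\tau$ has effect $F'_{i,\tau}$.

**Choosing the designs.** At stage $m$, take $n=d\rho^{-2m}/16$ and $n_1=\tau n$, where $\tau=\tau_{(\xi_1,\dots,\xi_{m-1})}$. This is an integer because $N^m$ divides $n$. Write $F_i=F_{i,\tau}$ and $\Delta=\Delta^m$.

The maximum of $F_i$ on $[0,2]$ is $h=\frac14+\beta\tau^2/2$. On $[3,4]$, the function is concave because $|\phi_i''|\le\beta$, and its derivative vanishes at $3+\tau$. Its maximum on $[3,5]$ is therefore

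$$h+\theta_i-\phi_i(\tau)=h+\Delta_i.$$

**Bounding the loss in one block.** We measure values in units of $1/(5d)$, relative to treating nobody. The *loss* on block $i$ is $\max F_i$ minus the value obtained there.

Treating $[0,s]$ has value $F_i(s)$. Treating $[s,5]$ has value $-F_i(s)\le0$, and so has loss at least $\frac14$. Set $b_i(\pi)=1$ if $\pi$ treats exactly an interval $[0,s]$ of block $i$ with $s\ge\frac52$, up to null sets. Otherwise set $b_i(\pi)=-1$.

Since $F_i$ is linear on $[2,3]$:

- if $\Delta_i>0$ and $s<\frac52$, then $F_i(s)\le h+\Delta_i/2$;
- if $\Delta_i<0$ and $s\ge\frac52$, then $F_i(s)\le h-|\Delta_i|/2$.

Thus a policy that switches action at most once inside block $i$ has loss at least

$$\tfrac12|\Delta_i|\,\mathbf 1\{b_i(\pi)\ne\operatorname{sign}\Delta_i\}.\tag{3}$$

**Linear policies.** Embed $(i,z)$ as $ze_{2i-1}+e_{2i}\in\mathbb R^p$. Every linear policy switches at most once in each block. The $d$ thresholds can be chosen independently, so some linear policy has zero loss on every block. Summing (3) proves (2).

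**Trees.** Place the blocks consecutively on the line, reflecting every second one. Up to null sets, the trees are the policies with at most $d$ switches. The policy with the best threshold in each block has no switch at a block boundary, so it is a tree.

Now consider any tree. A block with no interior switch has value zero and loss at least $\frac14$. On any block, the value is at most

$$\int_0^5(F_i')_+=\tfrac12\int_0^5|F_i'|\le\tfrac12\big(F_i(1)+F_i(4)\big)+3\beta,$$

so the loss is at least $-3\beta$. There are at most $d$ switches, so blocks with two or more switches are no more numerous than blocks with none. The average loss over these two kinds of blocks is thus at least $(\frac14-3\beta)/2\ge\frac1{10}$, which exceeds every $|\Delta_i|/2$. Applying (3) to the remaining blocks proves (2).

**Combining results.** Lemma C.1 supplies a fixed $\xi$ and infinitely many stages, which form the schedule. For $k>2$, add clients of weight zero whose distributions do not depend on $\xi$. Proposition 5.1(b) gives the matching upper bound. ∎

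### C.5 Lower Bound in Theorem 5.3

Let $k\ge2$, $d=\min\{k-1,D\}$ and $\rho=1/(16k^2)$. Let the context be uniform on shattered points $x_1,\dots,x_d$. Give client $c$ the effect

$$f_c(x_i)=\theta_i+\tfrac14\big(1/k-\mathbf 1\{c=i\}\big).$$

At stage $m$, put $\lambda_i=1/k+4\theta_i^m$ for $i\le d$ and $\lambda_k=1/k-4\sum_i\theta_i^m$. All other weights equal $1/k$. Every weight is at least $1/(2k)$ and is a multiple of $1/n$ for $n=d\rho^{-2m}/16$, so we may take $\bar n=\lambda$.

The mixture effect at $x_i$ is $\Delta_i^m$. Hence (2) holds for every policy, inside $\Pi$ or not, with $b_i(\pi)=1$ exactly when $\pi$ treats $x_i$. Lemma C.1 gives $\mathsf K_{\rm prop}\ge\mathsf K_{\rm all}\ge\sqrt d/5120$. ∎

## Appendix D. Bounding Global Regret from Above

### D.1 Preliminaries

Using Lemma A.1, choose the constants in the following order.

- Take $H\ge1$ such that $\mathbb P(\sup_\Pi|G_1|>H)\le1/(2D)$.
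- Take $\delta\in(0,\frac12)$ such that the first term in Lemma A.1(c) is at most one when $\epsilon=2\delta$ and $v$ is the VC bound for $\mathcal B_2$.
- Let $M$ bound the size of a $\delta/4$-net of any subfamily of $\Pi$.
- Put $L_1=(k+2)(M+1)$ and $L_2=(k+2)L_1+M$.

Write $r(\pi)=(\sup_\Pi\nu-\nu(\pi))_+$, and for each design fix $\pi^*\in\Pi$ with $r(\pi^*)\le1$. When $\sup_\Pi|G_1|\le H$,

$$\pi^*\in\hat\Pi\subset\Pi^\circ:=\{\pi\in\Pi:r(\pi)\le5H\}.\tag{4}$$

Selection on the third fold adds at most $C$ to the expected minimum of $r$ over the candidates. Also, $\mathbb Er(\pi^0)^2\le CD$. It therefore suffices to find an event $E$, determined by the first fold, such that

$$\mathbb P(E^c)\le1/D+o(1),\qquad \mathbb E[r(\tilde\pi)\mathbf 1_E]\le C\sqrt k+o(1).\tag{5}$$

Indeed, the Cauchy–Schwarz inequality then gives $\mathbb E[r(\pi^0)\mathbf 1_{E^c}]\le C+o(1)$.

### D.2 Finite Classes

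On the event (4), the vector $y=(\nu(\pi)-\nu(\pi^0))_{\pi\in\hat\Pi}$ has entries bounded by $5H$. It lies in the column space of the matrix

$$\mathbf F=\big(\mu_c(\pi)-\mu_c(\pi^0)\big)_{\pi\in\hat\Pi,\ c\le k}.$$

For a fixed federation, only finitely many such matrices can occur. Hence $y=\mathbf Fw'$, where $w'=\mathbf F^+y$ is bounded independently of the design.

The rows of $\mathbf F$ differ from $q(\pi)$ by $o_p(1)$. Outside a further event of vanishing probability, Lemma A.2 thus applies with $\eta=1$. Given the first fold, $\zeta$ involves $G_2$ on at most $5^k+1$ fixed sets, so $\mathbb E\zeta\le C\sqrt k$. This proves (5) for Algorithm 1.

### D.3 Bounding the Coefficients

The preceding argument replaced the diverging vector $\lambda/\sigma$ by a bounded one. The next two deterministic lemmas do this for infinite classes.

**Lemma D.1.** *Let $Z_t\in\mathcal B_j$ converge to $Z$. Suppose that $|\mu_{w_t}(S\cap Z_t)|$ is bounded uniformly in $t$ and $S\in\mathcal B_{(k+2)j}$. Then there is a bounded sequence $w_t'$ such that*

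$$\mu_{w_t}(S\cap Z)=\mu_{w'_t}(S\cap Z)\quad\text{for all }S\in\mathcal B_j.$$

*Proof.* The subspaces

$$\mathcal N_i=\{w\in\mathbb R^k:\mu_w(S\cap Z)=0\text{ for all }S\in\mathcal B_{ij}\}$$

decrease with $i$, so $\mathcal N_i=\mathcal N_{i+1}$ for some $1\le i\le k+1$. Let $w_t'$ be the orthogonal projection of $w_t$ onto $\mathcal N_i^\perp$. The required identity holds, and it remains to prove boundedness.

Suppose that $\|w_t'\|\to\infty$ and $w_t'/\|w_t'\|\to w$ along a subsequence. Then $w\notin\mathcal N_i$, so $\mu_w(S\cap Z)\ne0$ for some $S\in\mathcal B_{ij}$. Since $S\cap Z_t\in\mathcal B_{(i+1)j}$ and $w_t-w_t'\in\mathcal N_{i+1}$,

$$\mu_{w_t}(S\cap Z_t\cap Z)=\mu_{w_t'}(S\cap Z_t\cap Z)=\|w_t'\|\big(\mu_w(S\cap Z)+o(1)\big).$$

The right side is unbounded. The left side equals $\lim_s\mu_{w_t}((S\cap Z_s)\cap Z_t)$, which is bounded by hypothesis. This is a contradiction. ∎

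**Lemma D.2.** *For each federation and each $\ell$, there is a finite $W$ with the following property. If $Z\in\mathcal B_M$ and $w$ satisfy*

$$|\mu_w(S\cap Z)|\le4+\ell P(S\cap Z)\quad\text{for all }S\in\mathcal B_{L_1},\tag{6}$$

*then some $w'$ with $\|w'\|\le W$ satisfies $\sup_{\pi\in\Pi}|\mu_w(\pi\cap Z)-\mu_{w'}(\pi\cap Z)|\le5$.*

*Proof.* Otherwise, take pairs $(Z_t,w_t)$ satisfying (6) for which $W=t$ fails, and pass to a subsequence with $Z_t\to Z$. Lemma D.1 with $j=M+1$ gives bounded $w_t'$ such that $\mu_{w_t}$ and $\mu_{w_t'}$ agree on $\pi\cap Z_t\cap Z$ for all $\pi\in\Pi$.

On the remaining set $(\pi\cap Z_t)\setminus Z$, the value of $\mu_{w_t'}$ is $o(1)$ uniformly in $\pi$. Applying (6) to $S=\pi\setminus Z_s$ and letting $s\to\infty$ bounds the absolute value of $\mu_{w_t}$ on that set by $4+\ell P(Z_t\setminus Z)$. The total error is at most $4+o(1)$, a contradiction. ∎

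### D.4 Bounding the Roughness

Index the designs by $t$. Let $g_t=\sup_{\mathcal B_{L_2}}\nu-\sup_\Pi\nu$ be the normalized gain available from the larger class.

**Lemma D.3.** *Suppose that $g_t$ is bounded. Along a subsequence, there is a constant $\ell$ such that, with probability at least $1-1/D-o(1)$, relation (4) holds and the pair $(\hat Z,\lambda/\sigma)$ satisfies (6).*

*Proof.* Choose a $\delta/4$-net $\pi_1,\dots,\pi_M$ inside $\Pi^\circ$. Let $Z_t\in\mathcal B_M$ be the set on which these policies do not all agree. Then

$$P((\pi\triangle\pi')\setminus Z_t)\le\delta/2\quad\text{for all }\pi,\pi'\in\Pi^\circ.\tag{7}$$

The net partitions $Z_t$ into at most $2^M$ cells, and each cell $B$ lies in some $\pi_a\setminus\pi_b$. For $S\in\mathcal B_{(k+2)L_1}$, both $\pi_b\cup(S\cap B)$ and $\pi_a\setminus(S\cap B)$ belong to $\mathcal B_{L_2}$. Comparing their values with $\sup_{\mathcal B_{L_2}}\nu$ gives

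$$|\nu(S\cap B)|\le g_t+5H.$$

Hence $|\nu(S\cap Z_t)|$ is uniformly bounded. Pass to a subsequence with $Z_t\to Z$. Lemma D.1 with $j=L_1$ gives a constant $\ell_0$ such that $|\nu(S\cap Z)|\le\ell_0P(S\cap Z)$ for all $S\in\mathcal B_{L_1}$.

Choose $Z_t'\in\mathcal B_M$ so close to $Z$ that $P(Z_t'\triangle Z)=o(\sigma)$. Then, uniformly in $S\in\mathcal B_{L_1}$,

$$|\nu(S\cap Z_t')|\le\ell_0P(S\cap Z_t')+o(1).$$

Since $P(Z_t\triangle Z_t')\to0$, inequality (7) also holds for $Z_t'$, with $\delta/2+o(1)$ on the right.

Next, apply Lemma A.1(c) to the sets of sufficiently small measure and Lemma A.1(b) to the others. By Markov's inequality, there is a constant $\ell_1$ such that, for large $t$ and with probability at least $1-1/(2D)$,

$$|G_1(S)|\le1+\ell_1P(S)\quad\text{for all }S\in\mathcal B_{L_2}.\tag{8}$$

Assume (4) and (8), and recall that $\hat P-P=o_p(1)$ uniformly on $\mathcal B_{L_2}$. Outside an event of vanishing probability, $Z_t'$ is feasible and has roughness at most $\ell_2=\lceil\ell_0+\ell_1\rceil$. The roughness of $\hat Z$ is then also at most $\ell_2$. Using (8) and the convergence of $\hat P$ again gives (6) with $\ell=\ell_1+\ell_2$. ∎

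### D.5 Proof of Theorem 5.3

Appendix C.5 proves the lower bounds. Proposition 5.1 gives the upper bound when $k=1$ or $k\ge D$, and Appendix D.2 treats finite classes. It remains to show that Algorithm 2 has leading constant at most $C\sqrt k$.

Pass to a subsequence along which the normalized expected regret converges to its upper limit, and along which $g_t$ either tends to infinity or stays bounded.

**Case 1: $g_t\to\infty$.** We have $r(\pi^+)\le(2\sup_{\mathcal B_{L_2}}|G_1|-g_t)_+$. Its expectation tends to zero by Lemma A.1(b), so the selected policy has $\mathbb Er\le C+o(1)$.

**Case 2: $g_t$ is bounded.** Pass to the subsequence of Lemma D.3. By Lemma D.2 and the uniform convergence of $\hat\mu_c$ and $\hat P$, there is a first-fold event $E$ with $\mathbb P(E^c)\le1/D+o(1)$ on which:

- $\pi^*\in\hat\Pi$;
- $\sup_{\pi\in\Pi}|\nu(\pi\cap\hat Z)-w'\cdot q(\pi)|\le6$ for some $w'$;
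- $P((\pi\triangle\pi')\setminus\hat Z)\le2\delta$ for all $\pi,\pi'\in\hat\Pi$.

Condition on a first fold in $E$. Lemma A.2 gives

$$\nu(\pi^*\cap\hat Z)-\nu(\pi^{\rm in}\cap\hat Z)\le60+8\max_{\pi\in T}|G_2(\pi\cap\hat Z)|.$$

The right side has expectation at most $C\sqrt k$. The definition of $\pi^{\rm out}$ gives

$$\nu(\pi^*\setminus\hat Z)-\nu(\pi^{\rm out}\setminus\hat Z)\le2\sup\{|G_2(S\setminus\hat Z)|:S\in\mathcal B_2,\ P(S\setminus\hat Z)\le2\delta\}.$$

The set $\hat Z$ is fixed by the conditioning, so this class has VC dimension at most that of $\mathcal B_2$. By the choice of $\delta$, the right side has expectation at most $2+o(1)$.

Adding the two bounds and using $r(\pi^*)\le1$ proves (5). ∎

## Appendix E. Limitations & Future Work

The hard designs in Theorem 5.2 are sparse, and their weights depend on the federation. This suffices to test a bound asserted for all designs, but it does not show that typical designs are hard. By Proposition 5.1(a), the weights in any such example must move.

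The upper bounds assume two actions and known bounded scores. The sample size at which Theorem 5.3 takes effect depends on the federation, as the classical minimax lower bounds require when $k\ll D$. We make no claim that Algorithm 2 is efficient in computation or communication.

Finally, for $k\ge2$, the proper leading constant of every class lies between the orders $\sqrt{\min\{k,D\}}$ and $\sqrt D$, and standard classes attain each end. We have not characterized it for an arbitrary infinite class.
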